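# The Minimax Regret of Unconstrained Online Convex Optimization in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

An online algorithm with constant regret at the origin must pay a logarithmic penalty against other comparators. In existing bounds, this penalty multiplies the entire regret of optimally tuned gradient descent. We show that it need only be paid in the direction of the comparator. Let $R$ be the comparator's norm, $H$ the sum of squared gradient norms, and $V\le H$ the sum of squared gradient components along the comparator. With none of these known in advance, we obtain regret $\epsilon+R\big(\sqrt H+(1+\sqrt V)\sqrt{2L}+L\big)$, where $L\approx\log(R\sqrt H/\epsilon)$. We then prove a lower bound showing that all three leading constants are optimal. In high dimensions, the two results determine the minimax regret up to a factor $1+O(L^{-1/2})$, uniformly over $H$, $V$ and $R\ge\epsilon$.

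## 1 Introduction

Gradient descent has regret $R\sqrt T$ against comparators of norm $R$, provided its learning rate is chosen with knowledge of $R$ and $T$. Streeter and McMahan [16] showed how to compete with all of $\mathbb R^n$ at once while losing at most a constant $\epsilon$ relative to the origin. Their regret is $O(R\sqrt T\log((1+R)T))$. Later work reduced the logarithm to its square root, which matches the lower bound of [16].

That lower bound, however, is essentially one-dimensional. It does not say whether the logarithm must be paid on the components of the gradients orthogonal to the comparator, and in high dimensions these can account for nearly everything. We show that these components carry no penalty at all, not even a constant factor. Two examples illustrate the gain. In both, $L$ is logarithmic in $RT/\epsilon$.

**Online Prediction.** Consider linear prediction with a 1-Lipschitz convex loss and features $\|a_t\|_2\le1$. A good high-dimensional model $u$ may have a large norm $R$ even though its scores $a_t\cdot u$ lie in a moderate range $[-C,C]$. Our regret against such a model is at most
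$$\epsilon+R\sqrt T+C\sqrt{2TL}+O(RL).$$
No logarithm multiplies $R\sqrt T$, and neither $R$ nor $C$ is given to the algorithm.

**Unconstrained Experts and Portfolios.** Suppose we place arbitrary bets on $n$ investments with returns in $[-1,1]$, and may never lose more than $\epsilon$ in total. Against a portfolio of $L_1$ norm $R$, we obtain regret $\epsilon+R\sqrt{2VL}+O(R\sqrt{T\log 2n}+RL)$. Here $V$ is the sum of that portfolio's squared returns per unit invested, which is small if the portfolio is diversified or hedged.

**Notation and Problem Statement.** On round $t$, a deterministic algorithm plays $x_t\in\mathbb R^n$, sees $g_t$, and earns $g_t\cdot x_t$. Convex losses reduce to this case by letting $g_t$ be a negative subgradient at $x_t$ [24]. Except in Section 3.3, norms are Euclidean and $\|g_t\|\le1$. With $g_{1:T}=\sum_{t\le T}g_t$, define
$$\operatorname{Reward}=\sum_{t=1}^T g_t\cdot x_t,\qquad \operatorname{Regret}(u)=g_{1:T}\cdot u-\operatorname{Reward}.$$
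An algorithm has *origin-regret* $\epsilon$ if $\operatorname{Regret}(0)\le\epsilon$ on every sequence. We write a comparator as $u=Rw$, with $R\ge0$ and $\|w\|=1$, and set
$$H=\sum_{t=1}^T\|g_t\|^2,\qquad V=\sum_{t=1}^T(g_t\cdot w)^2,\qquad \sigma=1+\sqrt V .$$
Logarithms are natural, and $y_+=\max\{y,0\}$.

**Comparison of Regret Bounds.** Our main result, Theorem 5, gives one algorithm that guarantees, for all $T$ and $u$,
$$\operatorname{Regret}(u)\le\epsilon+R\Big(\sqrt H+(1+\sqrt V)\sqrt{2L}+L\Big).\tag{1}$$
Here $L=\log(1+R(1+\sqrt H)/\epsilon)$ up to additive constant and doubly logarithmic terms. When $VL=o(H)$ and $L=o(\sqrt H)$, the bound is $\epsilon+(1+o(1))R\sqrt H$, which is what gradient descent achieves when tuned in hindsight. When $V=H$, it has the optimal leading constant $\sqrt2$. Theorem 10 shows that a slightly sharper form of (1) is asymptotically exact at these extremes and everywhere between.

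| Algorithm | Origin-regret | Main terms of the bound, divided by $R$ | Example |
|---|---|---|---|
| Gradient descent, $R$ and $H$ known | $\Theta(R\sqrt H)$ | $\sqrt H$ | $\sqrt T$ |
| Zhang et al. [22], any $\alpha>\frac12$ | $\Theta(\epsilon\sqrt H)$ | $\sqrt{4\alpha H\log(1+R/\epsilon)}+O(\sqrt H)$ | $\Theta(\sqrt T)$ |
| Reward-Doubling [16] | $\epsilon$ | $O(\sqrt{H+n}\,(L+\log n))$ | $\Theta(\sqrt T\log T)$ |
| Norm-based methods [5, 8, 12] | $\epsilon$ | $O(\sqrt{HL})$ | $\Theta(\sqrt{T\log T})$ |
| Matrix-FreeGrad [12] | $\epsilon$ | $O\big(\sigma\sqrt{L+\log\det(I+\Sigma)}\big)$ | $\Theta(\sqrt{T\log T})$ |
| Cutkosky and Sarlos [6] | $\epsilon$ | $O(\sqrt{H\log T}+\sqrt{VL})$ | $\Theta(\sqrt{T\log T})$ |
| **This paper** | $\epsilon$ | $\sqrt H+\sqrt{2VL}$ | $(1+o(1))\sqrt T$ |

*Table 1: Regret bounds, omitting additive logarithmic terms. Here $\Sigma=\sum_tg_tg_t^\top$. The last column evaluates each bound at $R=\epsilon=1$, $n=\sqrt T$ and $\Sigma=\sqrt T\,I$.*

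The algorithm of Theorem 5 is an infinite mixture. Section 4 gives a version that loses a factor $1+O(\delta)$ and takes $O(n\delta^{-2}\log^2(2t/\delta))$ time on round $t$.

**Related Work.** The rate $R\sqrt{TL}$ was attained by McMahan and Orabona [11] and, through coin betting, by Orabona and Pál [13]. The horizon was then replaced by $H$ [5, 8, 12]. The constant $\sqrt2$ is attained in [20] for bounds in terms of $T$, and approached in [22] for bounds in terms of $H$. Both of these papers let the origin-regret grow, a regime we cover in Theorem 5(b). Recent work gives simpler norm-based algorithms [10], gradient-variation bounds [23], sharp one-dimensional tradeoffs [21], and universal algorithms for bounded domains [19]. To our knowledge, no earlier bound combines constant origin-regret with a logarithm-free $\sqrt H$ term.

The closest work is that of Cutkosky and Sarlos [6]. They choose a vector of betting fractions with an inner online learner, and bound regret by either $\tilde O(R\sqrt V)$ or a multiple of the inner regret. The idea that a first-order method can adapt to $V$ in this way is theirs. Their inner learners contribute the $\sqrt{H\log T}$ in Table 1. With an inner learner tuned in hindsight, their Lemma 2 would give the shape of (1) up to constant factors. Our contributions are to remove that tuning, to find an exact cancellation (Lemma 4) that makes the constants optimal, and to prove the matching lower bound.

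We also borrow several tools:

- quadratic surrogates run at many learning rates [18], and the use of their negative curvature term (see also [17]);
- proper and improper priors on a betting fraction [9, 15];
- the combination of unconstrained learners by addition [4];
- the orthogonal adversary of [1].

The form of (1) is suggested by Bousquet's version of Talagrand's inequality [2], together with the correspondence between regret bounds and tail bounds [14].

## 2 Reward and Regret

As in [16], we bound regret by showing that reward is large whenever the comparator does well. We use this duality in the following form, which is immediate from the definitions:
$$\operatorname{Reward}\ge R\,(g_{1:T}\cdot w-D)_+-\epsilon'\quad\Longrightarrow\quad\operatorname{Regret}(Rw)\le\epsilon'+RD.\tag{2}$$
Exponential reward bounds are brought to this form using $e^x\ge e\,x_+$.

Our thresholds $D$ involve two functions. For $0<\lambda<1$ and $v,L\ge0$, let
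$$\mu(\lambda)=\frac{-\log(1-\lambda)-\lambda}{\lambda}=\sum_{j\ge1}\frac{\lambda^j}{j+1},\qquad \beta(v,L)=\inf_{0<\lambda<1}\Big(\frac L\lambda+\mu(\lambda)v\Big).$$

**Lemma 1.** *The function $\beta$ is concave and nondecreasing in each argument, and*
$$\max\{\sqrt{2vL},L\}\le\beta(v,L)\le\sqrt{2vL}+L.$$
*If $v,L>0$, then $\beta=\beta(v,L)$ solves $\beta-v\log(1+\beta/v)=L$. The infimum is attained at $\lambda_*=\beta/(\beta+v)$, and*
$$\frac1{\lambda_*}\le1+\sqrt{\frac v{2L}},\qquad \max\{\lambda_*,\mu(\lambda_*)\}\le\log\Big(1+\frac\beta v\Big)\le\sqrt{\frac{2L}v}.$$

Since $\lambda_*$ is not known in advance, we spread our budget over $\lambda\in(0,1)$ according to one of the measures
$$\pi_0(d\lambda)=\frac{d\lambda}{\lambda\log^2(e/\lambda)},\qquad \pi_1(d\lambda)=\frac{d\lambda}{\lambda^2}.$$
The first has total mass one. Both put enough mass near $\lambda_*$.

**Lemma 2.** *Let $v>0$, $L\ge8$ and $J=[(1-1/L)\lambda_*,\lambda_*]$. Every $\lambda\in J$ satisfies*
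$$\lambda\big(\beta(v,L)-\mu(\lambda)v\big)\ge L-1\qquad\text{and}\qquad 1/\lambda\le\tfrac27(4+\sqrt v).$$
*Moreover, $1/\pi_0(J)\le L\log^2\big(\tfrac45(4+\sqrt v)\big)$ and $1/\pi_1(J)\le L\lambda_*$.*

Both lemmas are proved in the appendix. Finally, for $M\ge0$ define
$$\Lambda(M)=\ell+2\log(1+\ell)+8,\qquad\text{where }\ell=\log(1+M).$$
Because $\Lambda(M)\le8(1+\ell)$ and $e^8>45\cdot64$, the number $L=\Lambda(M)$ satisfies
$$L\ge8\qquad\text{and}\qquad e^L\ge45L^2M.\tag{3}$$

## 3 Gradient Descent with Damped Gradients

Consider a bettor who starts with wealth $W_0=1$ and stakes a fixed fraction $\lambda$ of it on a direction $z_t$. It plays $x_t=\lambda W_{t-1}z_t$, so that $W_t=W_{t-1}(1+\lambda g_t\cdot z_t)$, and its reward is $W_T-1$. The next lemma compares its wealth with the performance of a fixed direction.

**Lemma 3.** *Suppose that $s_t=g_t\cdot z_t\in[-1,1]$ for all $t$. Let $\mu=\mu(\lambda)$ and $c_t=1-2\mu s_t$. For any vector $w$, writing $b_t=g_t\cdot w$,*
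$$\frac{\log W_T}\lambda\ \ge\ \sum_t(b_t-\mu b_t^2)\;-\;\sum_tc_tg_t\cdot(w-z_t)\;+\;\mu\sum_t(b_t-s_t)^2 .$$

*Proof.* For $|s|\le1$ we have $\lambda s-\log(1+\lambda s)=\sum_{j\ge2}(-\lambda s)^j/j\le\lambda\mu s^2$, an inequality from [7]. Hence $\log W_T\ge\lambda\sum_t(s_t-\mu s_t^2)$. Now apply the identity
$$s-\mu s^2=b-\mu b^2-(1-2\mu s)(b-s)+\mu(b-s)^2.\qquad\square$$

The first sum sees the gradients only along $w$. The second is the regret of the directions $z_t$ on the rescaled gradients $c_tg_t$, so we choose $z_t$ by gradient descent on those. Rescaling can enlarge a gradient, but the third sum will pay for the part of this cost that depends on the algorithm's own plays.

### 3.1 Analysis with Fixed Parameters

> **Algorithm 1: Damped-GD$(\lambda,h)$**
>
> **Parameters:** $\lambda\in(0,1)$ and $h>0$. Set $\mu=\mu(\lambda)$ and $\eta=1/(h+2\mu)$.
>
> Initialize $z_1\leftarrow0$ and $W_0\leftarrow1$. For $t=1,2,\dots$:
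> 1. Play $x_t=\lambda W_{t-1}z_t$, observe $g_t$, and let $s_t=g_t\cdot z_t$.
> 2. Set $W_t\leftarrow W_{t-1}(1+\lambda s_t)$.
> 3. Let $z_{t+1}$ be the projection of $z_t+\eta(1-2\mu s_t)g_t$ onto the unit ball.

**Lemma 4.** *Let $w$ be a unit vector, let $\bar H\ge H$ and $\bar V\ge V$, and put $A=\sqrt{\bar H}+2\mu\sqrt{\bar V}$. The wealth of Damped-GD is positive and satisfies*
$$\frac{\log W_T}\lambda\ \ge\ g_{1:T}\cdot w-\sqrt{\bar H}-\mu\big(1+\sqrt{\bar V}\big)^2-\frac{(h-A)^2}{2h}.\tag{4}$$
*In addition, $\log W_T\ge-\lambda H/(2h)$.*

*Proof.* Positivity holds because $|\lambda s_t|<1$. For the moment, allow any $w$ in the unit ball with $\sum_tb_t^2\le\bar V$. The standard bound for projected gradient descent [24] is
$$\sum_tc_tg_t\cdot(w-z_t)\le\frac{\|w\|^2}{2\eta}+\frac\eta2\sum_tc_t^2\|g_t\|^2.$$
Let $Q=\big(\sum_t(b_t-s_t)^2\big)^{1/2}$. We have $c_t=1-2\mu b_t+2\mu(b_t-s_t)$ and $\|g_t\|\le1$, so the triangle inequality in $\mathbb R^T$ gives
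$$\Big(\sum_tc_t^2\|g_t\|^2\Big)^{1/2}\le A+2\mu Q.$$
By Cauchy–Schwarz,
$$\frac\eta2\sum_tc_t^2\|g_t\|^2\le\frac{(A+2\mu Q)^2}{2(h+2\mu)}\le\frac{A^2}{2h}+\mu Q^2 .$$
The term $\mu Q^2$ cancels the last sum in Lemma 3, leaving
$$\frac{\log W_T}\lambda\ge g_{1:T}\cdot w-\mu\bar V-\|w\|^2\Big(\frac h2+\mu\Big)-\frac{A^2}{2h}.$$
For $\|w\|=1$, substituting $\frac h2+\frac{A^2}{2h}=A+\frac{(h-A)^2}{2h}$ gives (4). Taking $w=0$, $\bar V=0$ and $\bar H=H$ gives the last claim. $\square$

Thus, when $h=A$, the quantity $\sqrt H$ merely shifts the point at which exponential growth begins. The best rate of growth is governed by $V$ alone.

### 3.2 Adapting to Unknown Parameters

The last term of (4) costs only a constant in log-wealth when $\sqrt{\lambda h}$ is within one of $\sqrt{\lambda A}$ from above. It therefore suffices to let $\lambda h$ range over the perfect squares.

> **Algorithm 2: Damped-Mixture$(\epsilon,\pi)$**
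>
> Let $x_t^{\lambda,k}$ be the play of Damped-GD$(\lambda,k^2/\lambda)$. On round $t$, play
> $$x_t=\epsilon\int_0^1\sum_{k\ge1}\frac{x_t^{\lambda,k}}{k(k+1)}\;\pi(d\lambda).$$

Each $x_t^{\lambda,k}$ is continuous in $\lambda$. Since $\eta\le\lambda$, its norm is at most $2^t\lambda\min\{1,t(1+2\mu)\lambda\}$. The integral therefore converges absolutely for both $\pi_0$ and $\pi_1$.

**Theorem 5.** *Fix $\epsilon>0$. The following hold for every dimension, horizon, gradient sequence and comparator $u=Rw$.*

*(a) With $\pi=\pi_0$ and $L=\Lambda\big(\frac R\epsilon(1+\sqrt H)\log^2(4+\sqrt H)\big)$, Damped-Mixture has*
$$\operatorname{Regret}(u)\le\epsilon+R\big(\sqrt H+\beta(\sigma^2,L)\big)\le\epsilon+R\Big(\sqrt H+(1+\sqrt V)\sqrt{2L}+L\Big).$$

*(b) With $\pi=\pi_1$ and $L=\Lambda\big(\frac R\epsilon\cdot\frac{1+\sqrt H}{1+\sqrt V}\big)$, the same bounds hold with the additive $\epsilon$ replaced by $\epsilon\sqrt H$.*

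*Proof.* Let $W^{\lambda,k}$ be the final wealth of copy $(\lambda,k)$. Write $\operatorname{Reward}=\text{Gain}-\text{Loss}$, where
$$\text{Gain}=\epsilon\int\sum_k\frac{(W^{\lambda,k}-1)_+}{k(k+1)}\,d\pi,\qquad \text{Loss}=\epsilon\int\sum_k\frac{(1-W^{\lambda,k})_+}{k(k+1)}\,d\pi .$$
In case (a), $\text{Loss}\le\epsilon$. In case (b), the last claim of Lemma 4 gives $(1-W^{\lambda,k})_+\le\min\{1,\lambda^2H/(2k^2)\}$. The integral of this bound against $d\lambda/\lambda^2$ over $(0,\infty)$ is $\sqrt{2H}/k$. Since $\sum_k\frac1{k^2(k+1)}<0.65$, we get $\text{Loss}\le\epsilon\sqrt H$.

Let $y=g_{1:T}\cdot w-\sqrt H-\beta(\sigma^2,L)$. By (2), it remains to show that $\text{Gain}\ge Ry$ when $y>0$. Take $\lambda_*$ and $J$ from Lemmas 1 and 2 with $v=\sigma^2$, and fix $\lambda\in J$. Since $\mu(\lambda)\le\sqrt{2L}/\sigma$ and $L\ge8$,
$$A:=\sqrt H+2\mu(\lambda)\sqrt V\le\sqrt H+2\sqrt{2L}\le\sqrt H+L.\tag{5}$$
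Choose $k=\lfloor\sqrt{\lambda A}\rfloor+1$ and $h=k^2/\lambda$. Then
$$\lambda\,\frac{(h-A)^2}{2h}=\frac{(k-\sqrt{\lambda A})^2(k+\sqrt{\lambda A})^2}{2k^2}\le2 .$$
Lemmas 2 and 4 now give $\log W^{\lambda,k}\ge\lambda y+L-3$, and so
$$W^{\lambda,k}-1\ge(e^{L-3}-1)e^{\lambda y}\ge(1-e^{-5})e^{L-2}\lambda y\ge\frac{e^L\lambda y}{7.5}.$$

Next we bound the weight of this copy. We have $k(k+1)\le(\sqrt{\lambda A}+1)(\sqrt{\lambda A}+2)\le2\lambda A+\frac{17}4$. By (5), Lemma 2 and $\sigma\le1+\sqrt H$,
$$\frac{k(k+1)}\lambda\le2(\sqrt H+L)+\frac{17}{14}(5+\sqrt H)\le4(\sqrt H+L).$$
Keeping only this one copy for each $\lambda\in J$ yields
$$\text{Gain}\ge\frac{\epsilon\,e^L\,\pi(J)}{30(\sqrt H+L)}\;y.\tag{6}$$

In case (a), Lemma 2 gives
$$\frac{\sqrt H+L}{\pi_0(J)}\le L^2(1+\sqrt H)\log^2(4+\sqrt H).$$
In case (b), we have $\lambda_*\le\min\{1,\sqrt{2L}/\sigma\}$ and $\sqrt{2L}\le L/2$, so
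$$\frac{\sqrt H+L}{\pi_1(J)}\le L\lambda_*(\sqrt H+L)\le L^2\Big(\frac{\sqrt H}{2\sigma}+1\Big)\le\frac32L^2\,\frac{1+\sqrt H}\sigma .$$
In both cases, (3) shows that the coefficient of $y$ in (6) is at least $R$. The second inequality in the theorem follows from Lemma 1. $\square$

To compare part (b) with [22], note that $\sigma^2\log\frac{1+\sqrt H}{\sigma}\le(1+\sqrt H)^2$. As $R/\epsilon\to\infty$, the bound is therefore at most
$$\epsilon\sqrt H+O\big(R(1+\sqrt H)\big)+(1+o(1))\,R\Big(\sqrt{2V\log(R/\epsilon)}+\log(R/\epsilon)\Big).$$
This has $2V$ where [22] has $4\alpha H>2H$.

### 3.3 Extension to Other Norms

Theorem 5 of [16] assumes only $\|g_t\|_\infty\le1$ and bounds regret coordinate by coordinate. In that setting, we can run our algorithm on each coordinate with budget $\epsilon/n$. With $H_i=\sum_tg_{t,i}^2$, this gives
$$\operatorname{Regret}(u)\le\epsilon+\sum_i|u_i|\Big(\sqrt{H_i}+(1+\sqrt{H_i})\sqrt{2L_i}+L_i\Big),$$
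where $L_i$ is the $L$ of Theorem 5(a) evaluated at $(|u_i|,H_i,\epsilon/n)$. Treating coordinates separately, however, ignores cancellation among them. The next theorem exploits such cancellation in any geometry.

**Theorem 6.** *Let $K\subset\mathbb R^n$ be bounded, and suppose all gradients lie in $\mathcal G=\{g:|g\cdot z|\le1\text{ for all }z\in K\}$. Let $\mathcal B$ be a (measurable) algorithm that plays in $K$ and has regret at most $\rho=\rho_T(w)>0$ against each $w\in K$, on every sequence in $\mathcal G^T$. Then there is an algorithm that guarantees, for all $T$, $R\ge0$ and $w\in K$,*
$$\operatorname{Regret}(Rw)\le\epsilon+R\big(\rho+\sqrt{2vL}+L\big),$$
*where $v=2\rho+\sum_t(g_t\cdot w)^2$ and $L=\Lambda\big(\frac R\epsilon(1+\sqrt v)\log^2(4+\sqrt v)\big)$.*

*Proof.* For each $\lambda$, run the bettor of Lemma 3, with $z_t$ chosen by a copy of $\mathcal B$ that is fed $c_tg_t/(1+2\mu)\in\mathcal G$. Play $\epsilon$ times the $\pi_0$-average of these bettors.

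The second sum in Lemma 3 is at most $(1+2\mu)\rho$, so $\log W_T\ge\lambda(g_{1:T}\cdot w-\rho-\mu v)$. Put $y=g_{1:T}\cdot w-\rho-\beta(v,L)$. By Lemma 2, every $\lambda\in J$ has $W_T\ge e^{L-1+\lambda y}\ge e^L\lambda y_+$. Using Lemma 2 again, and then (3),
$$\operatorname{Reward}+\epsilon\ge\frac{7\epsilon\, e^Ly_+}{2(4+\sqrt v)L\log^2(4+\sqrt v)}\ge Ry_+ .$$
Now apply (2) and Lemma 1. $\square$

Take $K$ to be the $L_1$ ball and $\mathcal B$ to be anytime exponential weights on its vertices. Then $\rho=O(\sqrt{T\log2n})$, which gives the portfolio bound in the introduction.

## 4 A Nearly Linear-Time Algorithm

To implement the mixture, we use a geometric grid and start each copy only when it might be needed. Fix $\delta\in(0,1]$ and let $q=1+\delta$.

The algorithm Damped-Grid has one copy of Damped-GD$(q^{-i},q^j)$ for each pair of integers $i,j\ge1$. This copy plays zero and ignores the gradients for the first $\tau_{ij}=\lfloor\delta q^{\max\{i,j\}}\rfloor$ rounds, and then starts. Damped-Grid plays the sum of the copies with weights $\epsilon p_{ij}$, where $1/p_{ij}=i(i+1)j(j+1)$.

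**Theorem 7.** *Damped-Grid uses $O(n\delta^{-2}\log^2(2t/\delta))$ operations on round $t$. It guarantees*
$$\operatorname{Regret}(u)\le\epsilon+(1+4\delta)R\big(\sqrt H+\beta(\sigma^2,L)\big)$$
*for every $L\ge8$ such that $e^L\ge11\,\delta^{-4}\,\frac R\epsilon(1+\sqrt H)\log^4(4\sqrt H+4L)$.*

The proof is in the appendix. The condition is met by some
$$L=\log\big(1+R(1+\sqrt H)/\epsilon\big)+O\big(\log(1/\delta)+\log\log(16+H+R/\epsilon)\big).$$

## 5 Lower Bounds

We begin in one dimension, with the averaging argument of [16]: against mean-zero gradients, an algorithm that risks only $\epsilon$ cannot earn more than $\epsilon/p$ throughout an event of probability $p$. In place of random signs we use a compensated Poisson process, whose large deviations are described by $\beta$.

**Theorem 8.** *Let $m\ge0$ be an integer, $I\ge0$ and $\xi>0$. For every one-dimensional algorithm with origin-regret $\epsilon$, there is a sequence in $[-1,1]$ with*
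$$\sum_tg_t^2\le m+\xi,\qquad g_{1:T}\ge\beta(m,I),\qquad \operatorname{Reward}\le2\epsilon\,e^{I+\sqrt{2I}} .$$

*Proof.* If $I=0$, use zero gradients. Otherwise let $b=\beta(m,I)$ and $a=(b+m)/(T-m)$, with $T$ large enough that $0<a\le1$ and $Ta^2\le\xi$. Draw the $g_t$ independently, equal to $-1$ with probability $a/(1+a)$ and to $a$ otherwise. They have mean zero.

Let $E$ be the event that at most $m$ gradients equal $-1$. On $E$ we have $\sum_tg_t^2\le m+\xi$ and $g_{1:T}\ge(T-m)a-m=b$. The variable $\operatorname{Reward}+\epsilon$ is nonnegative and has mean $\epsilon$, so some sequence in $E$ has
$$\operatorname{Reward}\le\epsilon/\Pr[E]-\epsilon.$$
As $T\to\infty$, $\Pr[E]$ tends to $p=\Pr[\operatorname{Poisson}(b+m)\le m]$. In particular, $1/\Pr[E]-1\le1/p$ for large $T$. It therefore suffices to show $p\ge\frac12e^{-I-\sqrt{2I}}$.

If $m=0$, then $p=e^{-I}$. Otherwise let $X\sim\operatorname{Poisson}(m)$ and $\theta=\log(1+b/m)$. Lemma 1 gives $I=b-m\theta$ and $\theta\sqrt m\le\sqrt{2I}$. Comparing the two Poisson mass functions,
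$$p=e^{-I}\,\mathbb E\big[e^{-\theta(m-X)}\mathbf 1\{X\le m\}\big].$$
A Poisson variable with integer mean $m$ has median $m$ [3], so $\Pr[X\le m]\ge\frac12$. Also $\mathbb E(m-X)_+=\frac12\mathbb E|X-m|\le\frac12\sqrt m$. Hence $\mathbb E[m-X\mid X\le m]\le\sqrt m$, and Jensen's inequality gives $p\ge\frac12e^{-I-\theta\sqrt m}$. $\square$

In higher dimensions, the adversary can first build a lead of nearly $\sqrt H$ while conceding no reward and using little variance in any one direction. It then plays the one-dimensional game in the direction of that lead, so the two costs add.

**Theorem 9.** *Let $n\ge4$ and $H/(n-2)<V\le H$. Let $m$ be the largest integer strictly less than $V-H/(n-2)$, and let $I\ge0$. For every algorithm on $\mathbb R^n$ with origin-regret $\epsilon$, there are a sequence and a unit vector $w$ with $\sum_t\|g_t\|^2\le H$ and $\sum_t(g_t\cdot w)^2\le V$ such that, for all $R\ge0$,*
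$$\operatorname{Regret}(Rw)\ge R\big(\sqrt{H-V}+\beta(m,I)\big)-2\epsilon\,e^{I+\sqrt{2I}} .$$

*Proof.* Define $\xi\in(0,\frac12]$ by $2\xi=V-H/(n-2)-m$. The first phase has $N$ rounds, each with $\|g_t\|^2=(H-V)/N$, where $N$ is large enough that this is at most $\xi$.

Let $\Sigma_t=\sum_{s\le t}g_sg_s^\top$. Let $F_t$ be spanned by three orthonormal eigenvectors of $\Sigma_{t-1}$ with the smallest eigenvalues. Choose $g_t\in F_t$ orthogonal to both $x_t$ and $g_{1:t-1}$. Then the algorithm earns nothing in this phase, and $g_{1:N}=\sqrt{H-V}\,w$ for some unit vector $w$.

The trace of $\Sigma_{t-1}$ is at most $H$, so its three smallest eigenvalues are each at most $H/(n-2)$. Adding $g_tg_t^\top$ keeps $F_t$ invariant, raises the eigenvalues on $F_t$ by at most $\xi$, and changes nothing on $F_t^\perp$. By induction, all eigenvalues of $\Sigma_N$ are at most $H/(n-2)+\xi$. The same bound therefore holds for $\sum_{t\le N}(g_t\cdot w)^2$.

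In the second phase, all gradients are multiples of $w$. The reward so far is zero, so the numbers $x_t\cdot w$ form a one-dimensional algorithm with origin-regret $\epsilon$. Use the sequence that Theorem 8 provides for it. In total,
$$\sum_t\|g_t\|^2\le H-V+m+\xi\le H,\qquad \sum_t(g_t\cdot w)^2\le\frac H{n-2}+m+2\xi=V.$$
Finally, $g_{1:T}\cdot w\ge\sqrt{H-V}+\beta(m,I)$, while the reward is at most $2\epsilon e^{I+\sqrt{2I}}$. $\square$

We can now identify the value of the game. Let
$$\mathcal M_n(\epsilon,R,H,V)=\inf\,\sup\,\operatorname{Regret}(Rw).$$
The infimum is over algorithms on $\mathbb R^n$ with origin-regret $\epsilon$, which may depend on $R$, $H$ and $V$. The supremum is over unit vectors $w$ and sequences of any length with $\sum_t\|g_t\|^2\le H$ and $\sum_t(g_t\cdot w)^2\le V$.

**Theorem 10.** *Let $R\ge\epsilon$ and $0<V\le H$. Suppose that $L_0=\log(R(1+\sqrt H)/\epsilon)\ge1$ and $n\ge2+2\sqrt{L_0}\,H/V$. Then*
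$$\mathcal M_n(\epsilon,R,H,V)=\big(1+O(L_0^{-1/2})\big)\;R\,\big(\sqrt H+\beta(V,L_0)\big),$$
*with an absolute implied constant. The upper bound is attained by Damped-Mixture$(\epsilon,\pi_0)$, which knows only $\epsilon$.*

The appendix derives this from Theorems 5 and 9. It follows that none of the three leading constants in (1) can be reduced, because each term dominates in some regime:

- $\sqrt H$ dominates when $V=1$, $R=\epsilon$ and $H\to\infty$;
- $\sqrt{2VL}$ dominates when $R=\epsilon$ and $V=H\to\infty$;
- $L$ dominates when $H$ is fixed and $R\to\infty$.

## 6 Future Work

Theorem 10 needs the dimension to exceed $H/V$ by a factor of order $\sqrt{L_0}$. In much lower dimensions, full-matrix methods can beat $R\sqrt H$, and the exact value there remains open. Our adversary also uses many small gradients, so the value could be smaller when $T$ is constrained along with $H$ and $V$. We have not proved a lower bound matching Theorem 6 for general norms. Finally, we do not know whether the optimal constants can be attained in $O(n)$ time per round.

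## A Proofs

**Proof of Lemma 1.** The function $\beta$ is an infimum of linear functions with positive coefficients, so it is concave and nondecreasing. The lower bounds follow from $1/\lambda\ge1$ and $\mu(\lambda)\ge\lambda/2$. For the upper bound, put $r=\lambda/(1-\lambda)$. Then $\mu(\lambda)\le r/2$ and $1/\lambda=1+1/r$, so
$$\beta(v,L)\le L+\inf_{r>0}\Big(\frac Lr+\frac{vr}2\Big)=L+\sqrt{2vL}.$$

Now let $v,L>0$, and let $b>0$ solve $b-v\log(1+b/v)=L$. The concave function
$$\lambda b-v\lambda\mu(\lambda)=\lambda(b+v)+v\log(1-\lambda)$$
is maximized at $\lambda=b/(b+v)$, where it equals $L$. Hence $b\le L/\lambda+v\mu(\lambda)$ for all $\lambda$, with equality at that point. This identifies $\beta$ and $\lambda_*$, and gives $1/\lambda_*=1+v/\beta\le1+\sqrt{v/(2L)}$.

Finally, $\theta=\log(1+\beta/v)=\sum_{j\ge1}\lambda_*^j/j$ is at least both $\lambda_*$ and $\mu(\lambda_*)$. It also satisfies $L=v(e^\theta-1-\theta)\ge v\theta^2/2$. $\square$

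**Proof of Lemma 2.** Since $\mu$ is increasing, every $\lambda\in J$ has
$$\lambda(\beta-\mu(\lambda)v)\ge\lambda(\beta-\mu(\lambda_*)v)=\lambda L/\lambda_*\ge L-1.$$
Since $L\ge8$, Lemma 1 gives $1/\lambda\le\frac87(1+\sqrt v/4)=\frac27(4+\sqrt v)$. Consequently $e/\lambda\le\frac45(4+\sqrt v)$ on $J$. Both bounds on the mass of $J$ now follow from $\int_Jd\lambda/\lambda\ge1/L$. $\square$

**Proof of Theorem 7.** Copy $(i,j)$ is active on round $t$ only if $q^{\max\{i,j\}}<t/\delta$. Each active copy costs $O(n)$ operations, and $\log q\ge\delta\log2$. This gives the running time.

Let $\beta=\beta(\sigma^2,L)$, let $\lambda_*$ be its minimizer, and put $B=\sqrt H+\beta$. Choose $i\ge1$ with $\lambda=q^{-i}\in(\lambda_*/q,\lambda_*]$, and write $\mu=\mu(\lambda)$. Lemma 1 gives
$$L/\lambda+\mu\sigma^2\le q\beta,\qquad 1/\lambda\le2+\sigma/2\le4\sigma\le B.$$
As in (5), $A=\sqrt H+2\mu\sqrt V\le\sqrt H+L\le B$. Let $j\ge1$ be least with $h=q^j\ge A$. Then $h\le q\max\{1,A\}\le2(\sqrt H+L)\le 2B$, and so $\tau_{ij}\le2\delta B$.

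If $A\ge1$, then $(h-A)^2/(2h)\le\delta^2A/2\le\delta B/2$. If $A<1$, then $(h-A)^2/(2h)\le h/2\le1$.

Apply Lemma 4 to the rounds on which this copy is active (possibly none), using the full sums $H$ and $V$ as the upper bounds. The skipped rounds contribute at most $\tau_{ij}$ to $g_{1:T}\cdot w$. With $y=g_{1:T}\cdot w-(1+4\delta)B$, the copy's wealth therefore satisfies
$$\log W\ge\lambda\Big(g_{1:T}\cdot w-\sqrt H-\mu\sigma^2-\tfrac52\delta B\Big)-1\ge L-1+\lambda y.$$
All copies have positive wealth and $\sum p_{ij}=1$, so $\operatorname{Reward}\ge\epsilon p_{ij}\lambda e^Ly_+-\epsilon$.

We have $1/\lambda\le(5+\sqrt H)/2$. Both $q^{i+1}$ and $q^{j+1}$ are thus at most $4(\sqrt H+L)$, and
$$\frac1{\lambda p_{ij}}\le\frac52(1+\sqrt H)\,\frac{\log^4(4\sqrt H+4L)}{(\delta\log2)^4}\le11\,\delta^{-4}(1+\sqrt H)\log^4(4\sqrt H+4L).$$
The hypothesis on $L$ now gives $\epsilon p_{ij}\lambda e^L\ge R$, and (2) completes the proof. $\square$

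**Proof of Theorem 10.** Let $B=\sqrt H+\beta(V,L_0)$ and $\Delta=B/\sqrt{L_0}$. We must show $\mathcal M_n=R(B+O(\Delta))$. By Lemma 1, $\Delta$ is at least each of $\sqrt{L_0}$, $\sqrt V$ and $\sqrt{H/L_0}$. It follows that $\Delta\ge\max\{1,H^{1/4}\}$.

We use two properties of $\beta$. Concavity and nonnegativity give
$$\beta(\alpha v,L)\ge\alpha\beta(v,L)\quad\text{and}\quad\beta(v,\alpha L)\ge\alpha\beta(v,L)\qquad(0\le\alpha\le1).\tag{7}$$
In addition,
$$\beta\big((1+\sqrt v)^2,L\big)\le\beta(v,L)+3\sqrt{2L}.\tag{8}$$
This is trivial for $L=0$. For $v<1$, the left side is at most $L+2\sqrt{2L}$. For $v\ge1$, evaluating it at the minimizer for $(v,L)$ shows that it exceeds $\beta(v,L)$ by at most $(2\sqrt v+1)\sqrt{2L/v}\le3\sqrt{2L}$.

*Upper bound.* The bound of Theorem 5(a) is nondecreasing in $H$ and $V$, so it covers every sequence in the supremum. Since $R\ge\epsilon$, we have $\log(4+\sqrt H)\le L_0+\log4$. The $L$ of that theorem therefore satisfies $L_0\le L\le L_0+O(\log2L_0)$. By (7) and (8),
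$$\beta(\sigma^2,L)\le\frac L{L_0}\Big(\beta(V,L_0)+3\sqrt{2L_0}\Big)=\beta(V,L_0)+O(\Delta).$$
The additive $\epsilon$ is at most $R\Delta$.

*Lower bound.* The assumption on $n$ gives $n\ge4$ and $H/(n-2)\le V/(2\sqrt{L_0})$, so Theorem 9 applies. Use it with
$$I=\big(L_0-d-\sqrt{2L_0}\big)_+,\qquad\text{where } d=\log\frac{1+\sqrt H}{1+\sqrt V}\in[0,L_0].$$
Then $I+\sqrt{2I}\le L_0-d$, so $2\epsilon e^{I+\sqrt{2I}}\le2R(1+\sqrt V)\le4R\Delta$. Also $\sqrt{H-V}\ge\sqrt H-\Delta$.

It remains to compare $\beta(m,I)$ with $\beta(V,L_0)$. We have $(1+\sqrt m)^2\ge m+1\ge(1-L_0^{-1/2})V$, so (7) and (8) give $\beta(m,I)\ge\beta(V,I)-O(\Delta)$. By (7) and Lemma 1,
$$\beta(V,L_0)-\beta(V,I)\le\frac{d+\sqrt{2L_0}}{L_0}\,\beta(V,L_0)\le d+d\sqrt{2V/L_0}+\sqrt2\,\Delta .$$
Finally, $d\le\log(1+\sqrt H)\le H^{1/4}$, and $\log x\le x-1$ gives $d\sqrt V\le\sqrt H$. The right side is therefore $O(\Delta)$. $\square$
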